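# Efficient Estimation of Stochastic Integrals of Spot Volatility with Exponential Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a continuous multidimensional Itô semimartingale with latent spot covariance $c$, observed at $n$ times in a fixed interval. We study the estimation of Itô and Stratonovich integrals along the pair $(X,c)$. Examples are realized principal components, hedged returns, the driving Brownian motion, and the Lévy area of volatility. We build a recursive estimator from matrix-valued exponential kernels and prove a feasible stable central limit theorem at rate $n^{1/4}$, with leverage allowed. A local asymptotic minimax theorem shows that its variance cannot be improved at any smooth elliptic diffusion model. When leverage is unknown, the value of future observations depends on the convention of integration. A one-sided kernel is efficient for the Itô integral $\int f(c)\,dX$, even among estimators that use the whole sample. For the Stratonovich integral, the two-sided kernel is efficient and the variance is halved.

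## 1 Introduction

Let $X$ be a $d$-dimensional continuous Itô semimartingale with spot covariance $c_t$, observed with mesh $\Delta_n$ on $[0,T]$. This paper is about estimating
$$\int_0^T\langle f(X_s,c_s),dX_s\rangle+\int_0^T\langle h(X_s,c_s),dc_s\rangle \tag{1.1}$$
and its Stratonovich counterpart. When $f(c)$ is an eigenvector of $c$, the first integral is the realized principal component of Aït-Sahalia and Xiu (2019). Other choices give the return of a beta-hedged position or of the minimum variance portfolio. The choice $f(c)=c^{-1/2}$ recovers the driving Brownian motion up to its drift. The second integral includes the Lévy area of two volatility factors.

For time integrals $\int_0^Tg(c_s)ds$, the efficiency question is settled. Jacod and Rosenbaum (2013) debiased a plug-in estimator based on a uniform window, and its variance matches the bounds of Clément, Delattre and Gloter (2013) and Renault, Sarisoy and Werker (2017). For spot volatility itself, the best kernel is the two-sided exponential (Foster and Nelson, 1996; Figueroa-López and Li, 2020). Figueroa-López, Pang and Wu (2024) therefore asked whether this advantage carries over to integrated functionals. They proved a central limit theorem (CLT) for general two-sided kernels, in which the kernel changes the bias terms but not the variance. Their question is the starting point of this paper, because for (1.1) the kernel enters the limiting variance.

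Much less is known about (1.1). Aït-Sahalia and Xiu (2019) estimate principal components consistently with lagged eigenvectors, and Chen, Mykland and Zhang (2020) treat noisy data. The brackets $[X,c]$ and $[c,c]$, which convert Itô integrals into Stratonovich ones, have CLTs at rate $\Delta_n^{-1/4}$ (Wang and Mykland, 2014; Vetter, 2015). That rate is optimal for them (Hoffmann, 2002; Liu, 2026). Sharp constants are known for the analogous problem of estimating quadratic variation under additive Gaussian noise (Gloter and Jacod, 2001; Bibinger et al., 2014). We are not aware of an efficiency bound or an efficient estimator for (1.1).

We obtain both, in any dimension. For $\int\langle f,dX\rangle$ the findings are as follows.

1. A backward-looking exponential kernel, adjusted for leverage, is efficient for the Itô integral. Future observations bring no first-order gain.
2. For the Stratonovich integral the efficient variance is half as large. It is attained by a linearized plug-in of the two-sided exponential kernel.
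3. The factor of two is the cost of not knowing the leverage. It disappears when the dynamics of $(X,c)$ are known.

For Lévy areas of $c$, efficiency requires one more correction, given by a Lyapunov equation.

Our spot estimator is a self-tuning version of the optimal filters of Nelson and Foster (1994) and Nelson (1996). The lower bound follows the idea of van Trees's inequality (Bobrovsky and Zakai, 1976; Gill and Levit, 1995) and uses Gobet's (2001) representation of diffusion scores. The new ingredient is a perturbation of the hidden path with one causal and one anticipating part. It leaves the observations fixed, and its score reproduces the error of our estimator. Jumps and microstructure noise are not treated.

Section 2 gives the model, the estimator and the theorems. Section 3 contains examples. All proofs are in the two appendices.

**Notation.**

- $\mathbb S$ is the space of symmetric $d\times d$ matrices, with $\langle x,y\rangle=\operatorname{tr}(xy)$.
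- $E=\mathbb R^d\oplus\mathbb S$, and $\pi$ is the projection onto $\mathbb S$. Operators on $\mathbb S$ are extended by zero to $E$. A star denotes the adjoint.
- $t_j=j\Delta_n$ with $\Delta_n=T/n$. For a process $Z$ we write $Z_j=Z_{t_j}$ and $\Delta_jZ=Z_j-Z_{j-1}$.
- $b=\sqrt{\Delta_n}$, $\ \delta=1/\log n$, and $L=\lceil b^{-1}\log^3n\rceil$.
- $\mathcal N$ is a standard normal variable independent of everything else.

## 2 The Setting, the Estimator, and the Main Results

On a filtered probability space carrying a multidimensional Brownian motion $W$, let $Z=(X,c)$ satisfy
$$Z_t=Z_0+\int_0^t\beta_s\,ds+\int_0^t\Sigma_s\,dW_s,\qquad a_t:=\Sigma_t\Sigma_t^*. \tag{2.1}$$
The $\mathbb R^d$-block of $a_t$ is $a_t^{XX}=c_t$. We observe $X_{t_0},\dots,X_{t_n}$. Given an $E$-valued function $\omega=(f,h)$ and a function $B$ with values in the symmetric operators on $E$, the target is
$$\Psi=\int_0^T\langle\omega(Z_s),dZ_s\rangle+\int_0^T\operatorname{tr}\big(B(Z_s)a_s\big)ds. \tag{2.2}$$
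The choice $B=0$ gives the Itô integral, and $B=\frac14(D\omega+D\omega^*)$ gives the Stratonovich integral. We put
$$\Lambda=D\omega-2B.$$

**Assumption 1.** The matrices $c_t$ are positive definite, and $Z$ stays in an open set $\mathcal O$ on which $\omega$ and $B$ are $C^2$. The processes $\beta,\Sigma$ are adapted, with paths that are Hölder continuous of some order $\varpi\in(0,1/2]$. If $\partial_ch$ is not everywhere symmetric, then $\varpi>1/4$.

The functions $\omega,B,\Lambda$ are set to zero outside $\mathcal O$. To any $a\ge0$ with $a^{XX}$ invertible we attach
$$\gamma=a^{cX}(a^{XX})^{-1},\qquad N(x,y)=y-\gamma x,\qquad Q=NaN^*,\qquad Ry=2a^{XX}y\,a^{XX}.$$
Here $\gamma$ is the leverage, $Q$ is the volatility of volatility not spanned by returns, and $R$ is the covariance of a squared normalized return. Choose a basis $(s_p)$ of $\mathbb S$ and numbers $g_p\ge0$ such that $R=\sum s_p\otimes s_p$ and $Q=\sum g_p^2\,s_p\otimes s_p$. Define
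$$P=\sum_pg_p\,s_p\otimes s_p,\qquad G=PR^{-1}.$$
Then $Gs_p=g_ps_p$, and
$$GP=PG^*=GRG^*=Q,\qquad Na=aN^*=NQ=Q. \tag{2.3}$$

With the convention $0/0=0$, let
$$v(a,\Lambda)=\operatorname{tr}\big[P(\Lambda^*a\Lambda+\Lambda a\Lambda^*)\big]-\frac14\sum_{p,q}\frac{g_p^2g_q^2}{g_p+g_q}\big\langle s_p,(\Lambda-\Lambda^*)s_q\big\rangle^2. \tag{2.4}$$
This does not depend on the choice of basis. It is continuous in $(a,\Lambda)$, as one sees by extracting convergent bases. The asymptotic variance will be
$$V=\int_0^Tv\big(a_s,\Lambda(Z_s)\big)ds+\sum_{t\in\{0,T\}}\big\langle h(Z_t),P(a_t)h(Z_t)\big\rangle. \tag{2.5}$$
When $Q>0$, we also define the antisymmetric operator $\Omega=\Omega(a,\Lambda)$ on $\mathbb S$ by
$$P\Omega R+R\Omega P=-\tfrac12P(\Lambda-\Lambda^*)P,\quad\text{that is,}\quad\langle s_p,\Omega s_q\rangle=-\frac{g_pg_q\langle s_p,(\Lambda-\Lambda^*)s_q\rangle}{2(g_p+g_q)}. \tag{2.6}$$

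The estimator is built in three steps from $X$ and $y_j=\Delta_jX\,\Delta_jX^*/\Delta_n$.

*Step 1: a pilot estimate of $a$.* Let $k_n=\lfloor b^{-5/4}\rfloor$ and $m_n=\lfloor b^{-1/4}\rfloor$. Cut $\{1,\dots,n\}$ into blocks made of $m_n$ sub-blocks of $k_n$ indices, attaching any remainder to the last block. Within a block, let $\bar Z_r$ be the average of $(X_{j-1},y_j)$ over the $r$th sub-block. For $j$ in the next block, set
$$\hat a_j=\delta I+\frac{3}{2k_n\Delta_n(m_n-1)}\sum_{r=1}^{m_n-1}(\bar Z_{r+1}-\bar Z_r)^{\otimes2}.$$
On the first block, set $\hat a_j=I$. Compute $\hat\gamma_j$ and $\hat G_j$ from $\hat a_j$, and let $\hat A_j=I-b\hat G_j$. The subscript $\circ$ denotes their values on the second block.

*Step 2: the spot estimator.* Let $j_0=\lceil\delta/b\rceil$, and let $\hat c_{j_0}$ be the mean of $y_1,\dots,y_{j_0}$. For $j>j_0$, set
$$\nu_j=y_j-\hat c_{j-1},\qquad\hat c_j=\hat c_{j-1}+\hat\gamma_j\Delta_jX+b\,\hat G_j\nu_j. \tag{2.7}$$
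This is a one-sided exponential kernel estimator with matrix bandwidth $b\hat G_j^{-1}$. Write $\hat Z_j=(X_j,\hat c_j)$. At the left edge we also use its mirror image,
$$\check c=\sum_{r=1}^Lb\,\hat G_\circ\hat A_\circ^{\,r-1}\big(y_{j_0+r}-\hat\gamma_\circ(X_{j_0+r-1}-X_{j_0})\big).$$

*Step 3: the corrected plug-in.* Let $\hat\Omega_j=\Omega(\hat a_j,\Lambda(\hat Z_{j-1}))$ and $\psi_{j_0}=0$, and define
$$u_j=h(\hat Z_j)-h(\hat Z_{j-1})-2\pi B(\hat Z_{j-1})\Delta_j\hat Z+b\,\hat\Omega_j\nu_j,\qquad\psi_j=\hat A_j^*\psi_{j-1}+u_j.$$
With sums over $j_0<j\le n$, put
$$\Psi^n(z)=\sum\Big[\langle\omega(z_{j-1}),\Delta_jz\rangle+\langle\Delta_jz,B(z_{j-1})\Delta_jz\rangle\Big].$$
The estimator is
$$\hat\Psi_n=\Psi^n(\hat Z)-\sum\big\langle\psi_{j-1},(I-\hat A_j^2)\nu_j\big\rangle-\Delta_n\sum\big\langle\hat\Omega_j\nu_j,\hat G_j\nu_j\big\rangle-\big\langle h(\hat Z_{j_0}),\check c-\hat c_{j_0}\big\rangle. \tag{2.8}$$

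**Theorem 2.1.** *Under Assumption 1, $\Delta_n^{-1/4}(\hat\Psi_n-\Psi)$ converges stably in law to $\sqrt V\,\mathcal N$. Moreover, $V$ is the limit in probability of*
$$\Delta_n\sum v\big(\hat a_j,\Lambda(\hat Z_{j-1})\big)+\big\langle h(\hat Z_{j_0}),P(\hat a_\circ)h(\hat Z_{j_0})\big\rangle+\big\langle h(\hat Z_n),P(\hat a_n)h(\hat Z_n)\big\rangle.$$

**Remark 2.1.** The operator $Q$ may be singular, as it is in factor models. If $Q\equiv0$, the theorem says that the error is $o_P(\Delta_n^{1/4})$. Since $\hat\Psi_n$ is linear in $(\omega,B)$, joint convergence for several targets follows by the Cramér–Wold device.

We now show that $V$ cannot be improved, even when the model is known up to a finite-dimensional parameter.

**Assumption 2.** In (2.1), $Z_0=z_0$ is fixed, $\beta_t=\beta(Z_t)$ and $\Sigma_t=a(Z_t)^{1/2}$. The functions $\beta,a,\omega,B$ are $C^\infty$ on $\mathcal O$, and $a(x,c)$ is positive definite with $a^{XX}(x,c)=c$. The diffusion does not leave $\mathcal O$ or explode, from any starting point.

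Given a smooth, compactly supported function $\Gamma$ from $\mathcal O$ to the linear maps $E\to\mathbb S$, consider the models
$$dZ_t=\beta(Z_t)dt+\exp\big(\theta\Gamma(Z_t)\big)a(Z_t)^{1/2}dW_t,\qquad Z_0=z_0+\theta', \tag{2.9}$$
indexed by small $\vartheta=(\theta,\theta')\in\mathbb R\times\mathbb S$. The equation for $X$ is unchanged, so each of these models satisfies Assumption 1.

**Theorem 2.2.** *Let Assumption 2 hold and let $\epsilon>0$. There is a $\Gamma$ such that, for every continuous even $\ell:\mathbb R\to[0,1]$ that vanishes at $0$ and is nondecreasing on $[0,\infty)$,*
$$\lim_{\mathsf r\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\Psi_n}\ \sup_{|\vartheta|\le\mathsf r\Delta_n^{1/4}}\mathbb E_\vartheta\,\ell\big(\Delta_n^{-1/4}(\tilde\Psi_n-\Psi)\big)\ \ge\ \mathbb E_0\,\ell(\sqrt V\mathcal N)-\epsilon.$$
*The infimum is over all measurable functions of the observations. For $\tilde\Psi_n=\hat\Psi_n$, and any $\Gamma$ and $\mathsf r$, the supremum converges to $\mathbb E_0\,\ell(\sqrt V\mathcal N)$.*

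The statements in the introduction are contained in the following special case. For $f\in C^3$ and $\alpha\in\mathbb R$, let
$$\Psi^\alpha=\int_0^T\langle f(Z_s),dX_s\rangle+\alpha\sum_{i=1}^d[f^i(Z),X^i]_T,\qquad V_f=\int_0^T\operatorname{tr}\big(c_s\,\partial_cf(Z_s)P(a_s)\partial_cf(Z_s)^*\big)ds.$$
The values $\alpha=0,\frac12,1$ give the Itô, Stratonovich and backward integrals.

**Corollary 2.1.** *For $\Psi^\alpha$, Theorems 2.1 and 2.2 hold with $V=\big((1-\alpha)^2+\alpha^2\big)V_f$. Furthermore:*

*(a) For $\alpha=0$, the efficient estimator is the nonanticipating sum $\sum\langle f(\hat Z_{j-1}),\Delta_jX\rangle$.*

*(b) In the least favorable model (2.9), $\theta$ changes only the leverage $\gamma$. For $\alpha=\frac12$ one has $\Gamma=0$.*

*(c) If the function $a(\cdot)$ in Assumption 2 is known, the efficient variance is $V_f/2$ for every $\alpha$.*

**Remark 2.2.** For $\alpha=\frac12$ and constant tuning, the second term of (2.8) is to leading order
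$$\sum_i\Big\langle\Delta_iX,\ \partial_cf(\hat Z_{i-1})\sum_{j>i}\hat A^{\,j-1-i}\,b\hat G\nu_j\Big\rangle.$$
Adding the inner sum to $\hat c_i$ turns the filter into the two-sided exponential smoother. In this sense $\hat\Psi_n$ is a linearized two-sided plug-in.

## 3 Examples

### 3.1 One asset

Let $d=1$, write $\tilde c=d[c,c]/dt$, and let $\rho$ be the spot correlation of $X$ and $c$. Then $P=c\sqrt{2(1-\rho^2)\tilde c}$, and (2.4) gives the following values.

| Target | Efficient variance per unit time |
|---|---|
| $\int f(c)\,dX$ | $cf'(c)^2P$ |
| $\int f(c)\circ dX$ | $\frac12cf'(c)^2P$ |
| $\int c^{-1/2}dX$ | $P/(4c^2)$ |
| $[X,c]$ | $2cP$ |
| $[c,c]$ | $8\tilde cP$ |

For comparison, estimate $\int f(c)\,dX$ with a backward uniform window of length $\theta b$. Lemma A.2 then gives a CLT in which $P$ is replaced by $2c^2/\theta+\theta\tilde c/3$. Whatever $\theta$ is, this exceeds $P$ by a factor of at least $2/\sqrt{3(1-\rho^2)}$. In the simulation design of Figueroa-López, Pang and Wu (2024), where $\rho=-0.75$, the factor is about $1.75$.

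### 3.2 Realized principal components

Let $\mu_l$ and $f_l$ be the eigenvalues and unit eigenvectors of $c$. Suppose that $\mu_1$ is simple and that $f_1$ is chosen smoothly on $\mathcal O$. The efficient variance for $\int\langle f_1(c_s),dX_s\rangle$ is
$$\int_0^T\sum_{l\ne1}\frac{\mu_l}{(\mu_1-\mu_l)^2}\,\langle\mathsf s_l,P\mathsf s_l\rangle\,ds,\qquad\mathsf s_l=\tfrac12(f_1f_l^*+f_lf_1^*).$$
It is attained by the gains of a feasible trading strategy, which holds $f_1(\hat c_{j-1})$ over $(t_{j-1},t_j]$.

## Appendix A. Proofs of the Main Results

### A.1 Preliminary results

We work under the following condition.

**(H)** The processes $\beta,\Sigma$ are bounded, and $\|\beta_t-\beta_s\|_p+\|\Sigma_t-\Sigma_s\|_p\le C_p|t-s|^\varpi$ for all $p$. The process $c':=a^{XX}$ is uniformly positive definite and is an Itô process with bounded coefficients. The functions $\omega,B$ have compact support. Finally,
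$$y_j=c_{j-1}+\varepsilon_j,\qquad\varepsilon_j:=\Delta_jX\Delta_jX^*/\Delta_n-c'_{j-1}.$$

We do not require $c'=c$ in (H). To reduce Assumption 1 to (H), lower $\varpi$ slightly and restrict to an $\mathcal F_0$-event on which the initial values lie in compact sets. Freeze $\beta,\Sigma$ at the first time $\tau$ at which $Z$ leaves a large compact subset of $\mathcal O\cap\{c>0\}$, or their running Hölder norms reach a large level. Then $c'_t=c_{t\wedge\tau}$, and nothing changes on $\{\tau>T\}$. We will show that $\max_j|\hat Z_j-Z_j|\to0$, so $\omega,B$ may be altered outside a neighborhood of the compact set.

All estimates below depend only on the constants in (H). In particular, $Z$ may depend on $n$.

We write $\xi=\tilde O(r_n)$ if $\|\xi\|_p=O(r_nb^{-\epsilon})$ for all $p$ and all $\epsilon>0$, uniformly in the time indices. We write $\xi=\tilde o(r_n)$ if $\xi=\tilde O(r_nb^\eta)$ for some $\eta>0$. These orders multiply under products and are unchanged by maxima over $n$ indices. Conditional expectation given $\mathcal F_j:=\mathcal F_{t_j}$ is written $\mathbb E_j$.

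Let $\zeta_j=(\Delta_jZ,b\varepsilon_j)\in E\oplus\mathbb S$. Let $\mathcal C(a)=\operatorname{diag}(a,R)$ and $\mathcal C_j=\mathcal C(a_{t_j})$. Denote by $\sigma$ the $X$-rows of $\Sigma$, and put $x_s=X_s-X_{j-1}$. By Itô's formula, the martingale part of $\zeta_j$ is
$$\zeta_j^\circ=\int_{t_{j-1}}^{t_j}\Theta_s\,dW_s,\qquad\Theta_sw=\Big(\Sigma_sw,\ b^{-1}\big(x_s(\sigma_sw)^*+\sigma_sw\,x_s^*\big)\Big).$$
Freezing $\beta$ and $\Sigma$ at $t_{j-1}$ gives
$$\begin{gathered}\zeta_j=\tilde O(b),\qquad\zeta_j-\zeta_j^\circ=\tilde O(b^2),\qquad\mathbb E_{j-1}\zeta_j=b^2(\beta_{j-1},0)+\tilde o(b^2),\\ \mathbb E_{j-1}\zeta_j^{\otimes2}=b^2\mathcal C_{j-1}+\tilde O(b^{2+2\varpi}),\qquad\mathbb E_{j-1}\int_{t_{j-1}}^{t_j}\Theta_s\,ds=b^2(\Sigma_{j-1},0)+\tilde o(b^2).\end{gathered} \tag{A.1}$$
By the Burkholder–Davis–Gundy (BDG) inequality,
$$\sum\langle\xi_{j-1},\zeta_j\rangle=\tilde O(r_n)\quad\text{whenever }\xi_j=\tilde O(r_n)\text{ is adapted.} \tag{A.2}$$

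In the next two definitions, the approximation may fail on a deterministic set of $\tilde o(n)$ exceptional indices. An adapted sequence of order $\tilde O(1)$ is *slow* if its $j$th term is within $\tilde o(1)$ of an $\mathcal F_{j-L}$-measurable variable. An adapted sequence $\xi_j=\tilde O(\sqrt b)$ is a *moving average* with kernel $\mathsf k_j$ if
$$\xi_j=\sum_{r=0}^{L-1}\mathsf k_j(rb)\,\zeta_{j-r}+\tilde o(\sqrt b).$$
Here $\mathsf k_j$ is $\mathcal F_{j-L}$-measurable, has total variation $\tilde O(1)$, and satisfies $|\mathsf k_j(t)|\le C\delta^{-1}\exp(-t\sqrt\delta/C)$. At exceptional indices we set $\mathsf k_j=0$.

The lemmas of this appendix are proved in Appendix B.

**Lemma A.1.** *Let $\xi_j$ be a moving average, let $l\in\{1,2,3\}$, and let $\Upsilon_j$ be a slow sequence of $l$-tensors. Put $\mu_j^{(1)}=\mu_j^{(3)}=0$ and $\mu_j^{(2)}=\int_0^\infty\mathsf k_j\mathcal C_j\mathsf k_j^*\,dt$. Then*
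$$\max_i\Big|b^2\sum_{j\le i}\big\langle\Upsilon_j,(\xi_j/\sqrt b)^{\otimes l}-\mu_j^{(l)}\big\rangle\Big|=\tilde o(1).$$

**Lemma A.2.** *Let $\xi_j$ be a moving average with values in $E\oplus\mathbb S$. Let $\xi_j'=\tilde O(1)$ be adapted and vanish outside a deterministic set of $O(L)$ indices. Suppose that*
$$\mathcal V_n:=b^2\sum_j\int_0^\infty\operatorname{tr}(\mathcal C_j\mathsf k_j\mathcal C_j\mathsf k_j^*)\,dt+b\sum_j\langle\xi_j',\mathcal C_j\xi_j'\rangle\ \xrightarrow{\ \mathbb P\ }\ \mathcal V.$$
*Then $b^{-1/2}\sum\langle\xi_{j-1}+\xi'_{j-1},\zeta_j\rangle$ converges stably to $\sqrt{\mathcal V}\,\mathcal N$. It changes by $\tilde o(1)$ if $\zeta_j$ is replaced by $\zeta_j^\circ$, and it is bounded in $L^2$ if $\sup_n\mathbb E\mathcal V_n<\infty$.*

Both theorems reduce to the same linear system. Fix $\Lambda$ and $a$ with $Q>0$. Put $\lambda=\pi\Lambda\pi$, $\ K=\lambda G+\Omega$ and $A=I-bG$. For $\zeta=(z,\epsilon)\in E\oplus\mathbb S$, define
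$$J_\pm\zeta=Nz\pm G\epsilon,\qquad U\zeta=\pi\Lambda(z-Nz)+K\epsilon,\qquad F\zeta=\pi\Lambda^*z+\Omega\epsilon.$$
The system is
$$e_j=Ae_{j-1}+J_-\zeta_j,\qquad\psi_j=A^*\psi_{j-1}+bKe_{j-1}+U\zeta_j,\qquad\xi_j=F^*e_j+J_+^*\psi_j. \tag{A.3}$$
The kernels of these three sequences are
$$\mathsf k^e(t)=\mathrm e^{-Gt}J_-,\qquad\mathsf k^\psi(t)=\mathrm e^{-G^*t}U+\int_0^t\mathrm e^{-G^*(t-s)}K\mathsf k^e(s)\,ds,\qquad\mathsf k=F^*\mathsf k^e+J_+^*\mathsf k^\psi.$$

**Lemma A.3.** *With $\mathcal C=\mathcal C(a)$, we have $\int_0^\infty\mathrm e^{-Gt}J_\pm\mathcal CJ_\pm^*\,\mathrm e^{-G^*t}dt=P$ and*
$$\int_0^\infty\operatorname{tr}(\mathcal C\mathsf k\,\mathcal C\mathsf k^*)\,dt=v(a,\Lambda)=\operatorname{tr}\big[P(\Lambda^*a\Lambda+\Lambda a\Lambda^*)\big]+\operatorname{tr}(P\lambda P\Omega^*). \tag{A.4}$$
*If $a$, $(a^{XX})^{-1}$ and $\Lambda$ are bounded, then $\int_0^\infty|\mathsf k|^2dt\le C/\min_pg_p$.*

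### A.2 Proof of Theorem 2.1

#### A.2.1 The pilot and the filter

The difference $\bar Z_{r+1}-\bar Z_r$ is a weighted sum of the $\Delta_jZ$ plus averages of the $\varepsilon_j$. The weights are triangular, and their squares add up to $(2k_n^2+1)/(3k_n)$. The averages are $\tilde O(k_n^{-1/2})=\tilde o(\sqrt{k_n\Delta_n})$.

Center each $(\bar Z_{r+1}-\bar Z_r)^{\otimes2}$ at the start of its window, and apply BDG to even and odd $r$ separately. Since $m_n$ grows polynomially, this gives
$$\hat a_j=a_{t_j}+\delta I+\tilde o(1)\quad\text{after the first block.} \tag{A.5}$$

Whenever $\hat a_j-\delta I$ differs by more than $b^\eta$ from the value of $a$ at the start of the block of $j$, replace it by that value. For small $\eta$, this alters the estimator with vanishing probability, and $\hat a_j$ remains known at the start of its block. Now $\hat a_j$ and $(\hat a_j^{XX})^{-1}$ are bounded, and $Q(\hat a_j)\ge\delta I$. Hence
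$$|\hat A_j^{\,r}|\le C\exp(-rb\sqrt\delta/C). \tag{A.6}$$
In particular, $\hat A_j^L$ is smaller than any power of $b$.

For the rest of Section A.2, the symbols $A,G,N,\Omega,J_\pm,U,F,K$ in the $j$th term of a formula are evaluated at $(\hat a_j,\Lambda(\hat Z_{j-1}))$.

Let $e_j=c_j-\hat c_j$. Then $\nu_j=e_{j-1}+\varepsilon_j$, and (2.7) is exactly the first recursion in (A.3). Also $e_{j_0}=\tilde O(\sqrt b)$. Solving the recursion block by block with (A.1), (A.6) and BDG gives $e_j=\tilde O(\sqrt b)$. Next,
$$\Delta_j\hat Z=\Delta_jZ-J_-\zeta_j+bGe_{j-1},\qquad u_j=U\zeta_j+bKe_{j-1}+\tilde O(b^2). \tag{A.7}$$
The same argument therefore gives $\psi_j=\tilde O(\sqrt b)$.

Declare exceptional the first block, and the first $L$ indices and the last index of every other block. For any remaining $j$, solve the recursions from time $j-L$. Over this stretch $\hat a$ is constant and $\Lambda(\hat Z)$ moves by $\tilde O(\sqrt b)$. Freezing the latter at $j-L$ changes $\psi_j$ by $\tilde O(b)$. Replacing the discrete impulse responses by $\mathsf k^e(rb)$ and $\mathsf k^\psi(rb)$ costs no more. Thus $e_j$, $\psi_j$ and $\xi_j$ are moving averages, with the kernels of (A.3) at $(\hat a_j,\Lambda(\hat Z_{j-L}))$.

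#### A.2.2 The leading term

The part of $\Psi$ coming from $[0,t_{j_0}]$ is $O_P(\sqrt{\delta b})$. On $[t_{j_0},T]$, BDG bounds the discretization error by $\tilde O(b)$. So $\Psi-\Psi^n(Z)=o_P(\sqrt b)$.

Write $\hat h_j=h(\hat Z_j)$ and $\hat B_j=B(\hat Z_j)$. Since $\Delta_jZ-\Delta_j\hat Z=\Delta_je$, every symmetric $B$ satisfies
$$\langle\Delta_jZ,B\Delta_jZ\rangle-\langle\Delta_j\hat Z,B\Delta_j\hat Z\rangle=2\langle e_j,B\Delta_j\hat Z\rangle-2\langle Be_{j-1},\Delta_jZ\rangle+\langle e_j,Be_j\rangle-\langle e_{j-1},Be_{j-1}\rangle.$$
Use this identity and sum $\sum\langle\hat h_{j-1},\Delta_je\rangle$ by parts. The result is
$$\begin{aligned}\Psi^n(Z)-\Psi^n(\hat Z)={}&\langle\hat h_n,e_n\rangle-\langle\hat h_{j_0},e_{j_0}\rangle+\sum\langle\Lambda(\hat Z_{j-1})e_{j-1},\Delta_jZ\rangle\\&-\sum\langle u_j-b\Omega\nu_j,e_j\rangle+\mathcal R_1+\mathcal R_2+\mathcal R_3,\end{aligned} \tag{A.8}$$
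where
$$\begin{aligned}\mathcal R_1&=\sum\big\langle\omega(Z_{j-1})-\omega(\hat Z_{j-1})-D\omega(\hat Z_{j-1})e_{j-1},\Delta_jZ\big\rangle,\\ \mathcal R_2&=\sum\big\langle\Delta_jZ,(B(Z_{j-1})-\hat B_{j-1})\Delta_jZ\big\rangle,\\ \mathcal R_3&=\sum\big[\langle e_j,\hat B_{j-1}e_j\rangle-\langle e_{j-1},\hat B_{j-1}e_{j-1}\rangle\big]=-\sum\langle e_j,(\Delta_j\hat B)e_j\rangle+\tilde O(b).\end{aligned}$$

By (A.2), $\mathcal R_1=\tilde O(b)$. In $\mathcal R_2$ and $\mathcal R_3$, expand $B$ to first order and use (A.3) and (A.7). Up to $\tilde O(b)$, this leaves sums of three types, each with slow trilinear forms $\Upsilon_j$:
$$\sum\Upsilon_{j-1}(e_{j-1},e_{j-1},\zeta_j),\qquad\sum\Upsilon_{j-1}(e_{j-1},\zeta_j,\zeta_j),\qquad b\sum\Upsilon_{j-1}(e_{j-1},e_{j-1},e_{j-1}).$$
The first is $\tilde O(b)$ by (A.2). In the second, (A.1) and BDG let us replace $\zeta_j^{\otimes2}$ by $b^2\mathcal C_{j-1}$ at a cost of $\tilde o(\sqrt b)$, and Lemma A.1 with $l=1$ bounds the result by $\tilde o(\sqrt b)$. The third is $\tilde o(\sqrt b)$ by Lemma A.1 with $l=3$.

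The corrections in (2.8) remove the non-martingale sum in (A.8) through two exact identities. First, the recursion for $e_j$ gives
$$Ae_j-e_{j-1}=-(I-A^2)\nu_j+bG\varepsilon_j+AN\Delta_jZ.$$
Since $\langle\psi_j,e_j\rangle=\langle\psi_{j-1},Ae_j\rangle+\langle u_j,e_j\rangle$, telescoping yields
$$\begin{aligned}\sum\langle\psi_{j-1},(I-A^2)\nu_j\rangle-\sum\langle u_j,e_j\rangle&=\sum\langle\psi_{j-1},bG\varepsilon_j+AN\Delta_jZ\rangle-\langle\psi_n,e_n\rangle\\&=\sum\langle\psi_{j-1},J_+\zeta_j\rangle+\tilde O(b).\end{aligned}$$

Second, $e_j=e_{j-1}+N\Delta_jZ-bG\nu_j$, and $\Omega$ is antisymmetric. Therefore
$$b\langle\Omega\nu_j,e_j\rangle+b^2\langle\Omega\nu_j,G\nu_j\rangle=\langle e_{j-1},\Omega\,b\varepsilon_j\rangle+b\langle\Omega\nu_j,N\Delta_jZ\rangle.$$
Because $\mathcal C$ is block diagonal, (A.1) and (A.2) show that the last term sums to $\tilde O(b^{2\varpi})$. This is $\tilde o(\sqrt b)$ if $\varpi>1/4$. If instead $\partial_ch$ is symmetric, then $\Omega=0$.

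Adding these identities to (A.8), we obtain
$$\Psi-\hat\Psi_n=\sum\langle\xi_{j-1},\zeta_j\rangle+\langle\hat h_n,e_n\rangle+\langle\hat h_{j_0},\check c-c_{j_0}\rangle+o_P(\sqrt b). \tag{A.9}$$

#### A.2.3 The edge terms and the limit

At the right edge,
$$\langle\hat h_n,e_n\rangle=\sum_{r=0}^{L-1}\langle h(Z_{n-L}),A^rJ_-\zeta_{n-r}\rangle+\tilde O(b).$$

At the left edge, use the tuning of the second block. The bracket in the definition of $\check c$ equals $c_{j_0}+\varepsilon_{j_0+r}+\sum_{s=1}^{r-1}N\Delta_{j_0+s}Z$. Hence
$$\check c-c_{j_0}=\sum_{r=1}^LA^{r-1}J_+\zeta_{j_0+r}+\tilde O(b).$$
These weights are not adapted, so we replace $\hat a_\circ$ by $a_0+\delta I$. The map $a\mapsto G$ is Hölder continuous, because $P=R^{1/2}(R^{-1/2}QR^{-1/2})^{1/2}R^{1/2}$. By (A.5) and (A.6), the weights change by $\tilde o(1)$ and their increments by $\tilde o(b)$. The partial sums of the $\zeta_{j_0+r}$ are $\tilde O(\sqrt b)$, so summation by parts bounds the total change by $\tilde o(\sqrt b)$. We may also replace $\hat h_{j_0}$ by $h(Z_0)$.

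Now (A.9) has the form required by Lemma A.2. By (A.5), $\mathcal C_j-\mathcal C(\hat a_j)=O(\delta)+\tilde o(1)$. By Lemma A.3, $\int|\mathsf k_j|^2\le C\delta^{-1/2}$. At non-exceptional indices it follows that
$$\int_0^\infty\operatorname{tr}(\mathcal C_j\mathsf k_j\mathcal C_j\mathsf k_j^*)\,dt=v\big(\hat a_j,\Lambda(\hat Z_{j-L})\big)+O(\sqrt\delta)+\tilde o(1).$$
In the same way, the first identity of Lemma A.3 shows that each edge contributes $\langle h,Ph\rangle+o_P(1)$ to $\mathcal V_n$. By continuity of $v$ and $P$, we get $\mathcal V_n\to V$. Continuity and (A.5) also give consistency of the variance estimator. ∎

### A.3 Proof of Theorem 2.2

#### A.3.1 Localization and the least favorable direction

Choose $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$, such that the unperturbed path stays in the interior of $\{\chi=1\}$ with probability at least $1-\epsilon/2$. Outside a neighborhood of $\operatorname{supp}\chi$, modify $\beta,a$ to be bounded with all derivatives and uniformly elliptic on $E$. Modify $\omega,B$ there to have compact support.

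Realize all models with the same $W$. The modified models satisfy (H), uniformly for small $\vartheta$, and their paths converge uniformly in probability as $\vartheta\to0$. The modification therefore changes each risk by at most $\epsilon/2+o(1)$. Section A.2 applies along any sequence $\vartheta_n\to0$. Letting the unmodified region increase to $\mathcal O$ proves the last assertion of the theorem.

For the lower bound, regard $N,Q,R,P,G$ as functions of $z$, computed from $a(z)$. They are smooth with bounded derivatives, and so is $\Omega$ by (2.6). By (2.6) again, $M=P\lambda P+2P\Omega R$ is symmetric. Put
$$Y=\tfrac12MP^{-1},\qquad H=\tfrac12P\lambda G,$$
$$\Gamma_+=P\Lambda(I-N)+YN,\qquad\Gamma_-=-P\Lambda^*-PH^*Q^{-1}N,$$
and $\bar\Gamma_\pm(z,\epsilon)=\Gamma_\pm z+H\epsilon$.

We need three identities. From $YG=H+P\Omega$ we get
$$PK-YG=H,\qquad\bar\Gamma_+=PU+YJ_-. \tag{A.10}$$
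The symmetry of $M$ gives $Y^*R^{-1}-P^{-1}H=\Omega$. Hence, for all $e,\psi\in\mathbb S$ and $\zeta=(z,\epsilon)$,
$$\langle P\psi+Ye,R^{-1}\epsilon\rangle+\langle GP\psi-He,Q^{-1}Nz\rangle-\langle P^{-1}e,\bar\Gamma_-\zeta\rangle=\langle e,F\zeta\rangle+\langle\psi,J_+\zeta\rangle. \tag{A.11}$$
Finally, (2.3) gives
$$\Gamma_+a=P\Lambda a-\tfrac12P\lambda Q+P\Omega P,\qquad\Gamma_-a=-P\Lambda^*a-\tfrac12Q\lambda^*P.$$
By (A.4), it follows that
$$\operatorname{tr}(\Lambda^*\Gamma_+a)-\operatorname{tr}(\Lambda\Gamma_-a)=v(a,\Lambda). \tag{A.12}$$

The operators $\Omega,K,U,F,Y,H,\Gamma_\pm$ are linear in $\Lambda$. From now on they are computed from $\chi\Lambda$. In (2.9) we take
$$\Gamma=\Gamma_+-\Gamma_-.$$
Fix $\mathsf r$, and give $\vartheta/(\mathsf r\sqrt b)$ a fixed smooth prior density supported in the unit ball, independently of $W$. We regard $\vartheta$ as $\mathcal F_0$-measurable. All orders below are uniform in $\vartheta$.

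#### A.3.2 The scores of the complete data

Let $p_\theta(z,\cdot)$ be the density of $\Delta_jZ$ given $Z_{j-1}=z$. Evaluate the following derivatives of $\log p_\theta$ at $(Z_{j-1},\Delta_jZ)$:

- $\alpha_j$ is the gradient in the $\mathbb S$-component of the first argument;
- $\rho_j$ is the gradient in the $\mathbb S$-component of the second argument;
- $\tau_j$ is the derivative in $\theta$.

Write $\operatorname{div}_1$ and $\operatorname{div}_2$ for the divergences in those two components.

**Lemma A.4.** *The density is smooth and positive. The scores $\alpha_j$, $b\rho_j$ and $\tau_j$ differ by $\tilde O(b)$ from the corresponding scores of the centered Gaussian density with covariance $b^2\mathrm e^{\theta\Gamma}a\,\mathrm e^{\theta\Gamma^*}$. All three are martingale differences. If $\mathsf g$ is smooth and $\mathbb S$-valued, and it and its derivatives have polynomial growth, then*
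$$\mathbb E_{j-1}\big[\langle\mathsf g,\rho_j\rangle+\operatorname{div}_2\mathsf g\big]=0,\qquad\mathbb E_{j-1}\big[\langle\mathsf g,\alpha_j\rangle+\operatorname{div}_1\mathsf g\big]=\operatorname{div}\bar{\mathsf g}(Z_{j-1}),$$
*where $\bar{\mathsf g}(z)=\int\mathsf g(z,\cdot)\,p_\theta(z,\cdot)$.*

In step $j$, all coefficients are now evaluated at $Z_{j-1}$. For a linear map $S:E\to\mathbb S$, put
$$\varrho_j[S]=\langle S\Delta_jZ,\rho_j\rangle+\operatorname{tr}S.$$
For a Gaussian density with covariance $b^2a$, the quantity $-\varrho_j[S]$ is the score in the direction $Sa+aS^*$ of $a$. Hence $\tau_j+\varrho_j[\Gamma]$ is a martingale difference of order $\tilde O(b)$, and
$$\sum_j\big(\tau_j+\varrho_j[\Gamma]\big)=\tilde O(1). \tag{A.13}$$

Moving $c$ also moves $\gamma$ and $Q$. To account for this, define for $\phi\in\mathbb S$ and $z=(x,y)$
$$\mathcal T[\phi]z=(\partial_\phi\gamma)x+\tfrac12(\partial_\phi Q)Q^{-1}Nz,\qquad\langle\phi,\kappa_j\rangle=\langle\phi,\alpha_j\rangle+\varrho_j\big[\mathcal T[\phi]\big].$$
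The centered Gaussian density with covariance $a$ has two factors. The first is the marginal of $x$, with covariance $a^{XX}$. The second is the conditional law of $y$, with mean $\gamma x$ and covariance $Q$. The score of the second factor in the direction $\phi$ is $\langle\mathcal T[\phi]z,Q^{-1}Nz\rangle-\operatorname{tr}\mathcal T[\phi]$. Since $\pi a^{-1}=Q^{-1}N$, this score cancels in $\kappa_j$. Using $\theta=O(\sqrt b)$, we get
$$b\kappa_j=R'\,b\varepsilon_j+\tilde O(b^{3/2}),\qquad b^2\rho_j=-Q^{-1}N\Delta_jZ+\tilde O(b^{3/2}). \tag{A.14}$$
Here $R'=(\partial_ca^{XX})^*R^{-1}$, which equals $R^{-1}$ on $\operatorname{supp}\chi$. Both left sides are martingale differences.

#### A.3.3 A perturbation of the hidden path

Write $\mathcal T_j\phi=\mathcal T[\phi]\Delta_jZ$. Define the following smooth functions of $(Z_0,\dots,Z_n)$:
$$\begin{aligned}e_j&=Ae_{j-1}+J_-\zeta_j,&e_0&=0,\\ \phi_j^+&=(A+\mathcal T_j)\phi_{j-1}^++b(H+GY)e_{j-1}+\bar\Gamma_+\zeta_j,&\phi_0^+&=(\chi Ph)(Z_0),\\ \phi_{j-1}^-&=(A-\mathcal T_j)\phi_j^-+\bar\Gamma_-\zeta_j,&\phi_n^-&=-(\chi Ph)(Z_n).\end{aligned}$$
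Thus $\phi_j^+$ depends on $Z_0,\dots,Z_j$, while $\phi_j^-$ depends on $Z_j,\dots,Z_n$.

Call an adapted sequence $\iota_j$ an *input of size $r_n$* if $\iota_j=\tilde O(r_nb)$ and $\mathbb E_{j-1}\iota_j=\tilde O(r_nb^{3/2})$.

**Lemma A.5.** *Suppose that $x_j=(A+\mathcal L_j)x_{j-1}+\iota_j$ for $j>i$. Here $\iota_j$ is an input of size $r_n$, and $\mathcal L_j$ is linear in $\Delta_jZ$ with bounded $\mathcal F_{j-1}$-measurable coefficients. Then, for even $p$,*
$$\|x_j\|_p\le C_p\,\mathrm e^{-(j-i)b/C_p}\|x_i\|_p+\tilde O(r_n\sqrt b).$$
*The same bound holds with $A^*$ in place of $A$, or with $A$ frozen at $Z_i$.*

Let $\Pi_{i,j}=(A-\mathcal T_{i+1})\cdots(A-\mathcal T_j)$, each factor taken at its own step. Then
$$\phi_i^-=\Pi_{i,n}\phi_n^-+\sum_{j>i}\Pi_{i,j-1}\bar\Gamma_-\zeta_j.$$
Apply Lemma A.5 to $e_j$, $\phi_j^+$ and $\Pi_{i,j}^*$, and apply BDG to the last sum. This gives $e_j=\tilde O(\sqrt b)$ and
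$$\phi_j^\pm=\tilde O(1),\qquad\phi_j^+=\tilde O(\sqrt b)\ \ (j\ge L),\qquad\phi_j^-=\tilde O(\sqrt b)\ \ (j\le n-L). \tag{A.15}$$

Anticipating sums are handled by duality. If $w_0=0$ and $w_j=(A-\mathcal T_j)^*w_{j-1}+\iota_j$, then telescoping $\langle\phi_j^-,w_j\rangle$ gives
$$\sum_j\langle\phi_j^-,\iota_j\rangle=\langle\phi_n^-,w_n\rangle+\sum_j\langle w_{j-1},\bar\Gamma_-\zeta_j\rangle. \tag{A.16}$$

Let $\phi=\phi^++\phi^-$, and consider the vector field
$$\mathcal D=\sqrt b\,\Big(\partial_\theta+\sum_{j=0}^n\langle\phi_j,\partial_{c_j}\rangle\Big).$$
It does not move the observations. Let $\varphi$ be a bounded measurable function of the complete data that is $C^1$ in $(c_0,\dots,c_n)$, with gradient of polynomial growth. Fix the observations and integrate by parts in $(\theta,c_0,\dots,c_n)$. There is no boundary term, because the field multiplied by $\varphi$ and the joint density is $C^1$ and integrable, with integrable divergence. We obtain
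$$\mathbb E[\mathcal D\varphi]=-\mathbb E\big[\varphi\,(\mathcal S_n+\mathcal S_n')\big]. \tag{A.17}$$
Here $\mathcal S'_n$ is $\mathcal D$ applied to the logarithm of the prior density, so $\mathbb E|\mathcal S_n'|\le C/\mathsf r$ for large $n$. The main term is
$$\mathcal S_n=\sqrt b\,\Big\{\sum_{j=1}^n\big(\tau_j+\langle\phi_{j-1},\alpha_j\rangle+\langle\Delta_j\phi,\rho_j\rangle\big)+\sum_{j=0}^n\operatorname{div}_{c_j}\phi_j\Big\}.$$

For $l=1,2$, let $V_l$ be (2.5) along the unperturbed path, with the integrand and both edge terms multiplied by $\chi^l$.

#### A.3.4 The term $\mathcal S_n$

We show that $\mathcal S_n$ is bounded in $L^2$ and converges stably to $\sqrt{V_2}\,\mathcal N$.

Put $\mathsf d_{j-1}=-G\phi_{j-1}^++(H+GY)e_{j-1}$. The contribution of $\phi^+$ to step $j$, including $\operatorname{div}_{c_j}\phi_j^+$, is exactly
$$\langle\phi_{j-1}^+,\kappa_j\rangle+\langle\mathsf d_{j-1},b\rho_j\rangle+\varrho_j[\Gamma_+]+\langle Hb\varepsilon_j,\rho_j\rangle.$$

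For $\phi^-$, view $\mathsf g=\phi_{j-1}^--\phi_j^-$ as a function of $(Z_{j-1},\Delta_jZ)$, with $\phi_j^-$ held fixed. Then $\operatorname{div}_{c_{j-1}}\phi_{j-1}^-=\operatorname{div}_1\mathsf g-\operatorname{div}_2\mathsf g$. The contribution of $\phi^-$ to step $j$, including this divergence, is
$$\langle\phi_j^-,\kappa_j+bG^*\rho_j\rangle-\varrho_j[\Gamma_-]-\langle Hb\varepsilon_j,\rho_j\rangle+\big[\langle\mathsf g,\alpha_j\rangle+\operatorname{div}_1\mathsf g\big].$$
The bracket has the form $\eta_j^0+\langle\phi_j^-,\eta_j^1\rangle$, where $\eta_j^0,\eta_j^1$ are adapted and $\tilde O(b)$.

By Lemma A.4, $\mathbb E_{j-1}\eta_j^0=\operatorname{div}(\bar\Gamma_-\bar\zeta)(Z_{j-1})$, where $\bar\zeta(z)=\mathbb E[\zeta_j\mid Z_{j-1}=z]$. Apply Dynkin's formula once to $\Delta_jZ$ and twice to $\Delta_jX\Delta_jX^*$. This shows that $\bar\zeta$ and its gradient are $O(b^2)$. Hence $\sum\eta_j^0=\tilde O(1)$.

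The terms $\pm\langle Hb\varepsilon_j,\rho_j\rangle$ cancel, and the divergences of $\phi_0^+$ and $\phi_n^-$ are bounded. Use (A.13), and use (A.16) with $\iota_j=b\kappa_j+G^*b^2\rho_j+b\eta_j^1$. This gives
$$\sqrt b\,\mathcal S_n=\sum\Big[\langle\phi_{j-1}^+,b\kappa_j\rangle+\langle\mathsf d_{j-1},b^2\rho_j\rangle+\langle w_{j-1},\bar\Gamma_-\zeta_j\rangle\Big]+\langle\phi_n^-,w_n\rangle+\tilde O(b). \tag{A.18}$$
Every coefficient in the sum is now adapted. By (A.14) and $G^*Q^{-1}=P^{-1}$, the input $\iota_j$ equals $R'b\varepsilon_j-P^{-1}N\Delta_jZ$ plus an input of size $\sqrt b$. On $\operatorname{supp}\chi$, its leading part is $-P^{-1}J_-\zeta_j$.

Split $\phi^+=\phi'+\phi''$, where $\phi'$ starts from zero and $\phi''$ solves the homogeneous recursion from $\phi_0^+$. By Lemma A.5, the sequences $e$, $\phi'$ and $w$ are $\tilde O(\sqrt b)$.

Fix $j\ge L$. Over the preceding $L$ steps, freeze all coefficients at $Z_{j-L}$, delete $\mathcal T$, and keep only the leading part of $\iota$. Each recursion changes by an input of size $\sqrt b$, so each solution changes by $\tilde O(b)$. The values at time $j-L$ may also be set to zero. There are two cases for the frozen system.

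- If $\chi(Z_{j-L})=0$, then $\phi'$, $H$, $Y$ and $\bar\Gamma_-$ vanish.
- Otherwise, $PA^*=AP$ and (A.10) give $w=-P^{-1}e$ and $\phi'=P\psi+Ye$, where $(e,\psi)$ solves (A.3). The corresponding part of $\mathsf d$ is $-GP\psi+He$.

In particular, the coefficients in (A.18) other than those from $\phi''$ are moving averages.

Next, replace $b\kappa_j$ and $b^2\rho_j$ in (A.18) by their leading terms in (A.14). If those terms are written with $\zeta_j^\circ$, the differences are martingale differences of order $\tilde O(b^{3/2})$, and they contribute $\tilde O(b)$. Passing from $\zeta_j^\circ$ to $\zeta_j$ costs $\tilde o(\sqrt b)$ by Lemma A.2.

By (A.11), the sum in (A.18) without $\phi''$ now equals $\sum\langle\xi_{j-1},\zeta_j\rangle+\tilde o(\sqrt b)$. Here $\xi$ is a moving average whose kernel is $\mathsf k$, evaluated at $(a,\chi\Lambda)(Z_{j-L})$.

For the edges, $\phi_j''=A^j\phi_0^++\tilde O(\sqrt b)$ when $j\le L$, with $A$ frozen at $Z_0$, and $\phi_j''$ is negligible afterwards. The two remaining terms of (A.18) are therefore, up to $\tilde o(\sqrt b)$,
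$$\sum_{j=1}^L\langle\chi h,A^{j-1}J_+\zeta_j\rangle\qquad\text{and}\qquad\sum_{r=0}^{L-1}\langle\chi h,A^rJ_-\zeta_{n-r}\rangle,$$
with coefficients at $Z_0$ and $Z_{n-L}$, respectively. So $\sqrt b\,\mathcal S_n$ has the same expansion as the estimation error (A.9). Lemmas A.2 and A.3 prove the claim.

#### A.3.5 The derivative of the target

Let $\Psi^n(Z)$ now be summed over $1\le j\le n$, so that $\Psi-\Psi^n(Z)=\tilde O(b)$. By (A.15), $b^2\sum|\phi_j^\pm|=\tilde O(\sqrt b)$. Differentiating and summing by parts, we find
$$b^{-1/2}\mathcal D\Psi^n(Z)=\big[\langle h(Z_j),\phi_j\rangle\big]_{j=0}^{j=n}+\sum\big[\langle\phi_{j-1},\Lambda^*\Delta_jZ\rangle-\langle\phi_j,\Lambda\Delta_jZ\rangle\big]+\tilde O(\sqrt b).$$
The first term converges to minus the edge terms of $V_1$. By the recursions for $\phi^\pm$, the sum equals
$$\sum\langle\phi_{j-1}^++\phi_j^-,(\Lambda^*-\Lambda)\Delta_jZ\rangle+\sum\big[\langle\bar\Gamma_-\zeta_j,\Lambda^*\Delta_jZ\rangle-\langle\bar\Gamma_+\zeta_j,\Lambda\Delta_jZ\rangle\big]+\tilde O(\sqrt b).$$
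The first sum here is $\tilde O(\sqrt b)$. For $\phi^+$ this follows from BDG and (A.15), and for $\phi^-$ from (A.16) and Lemma A.5. By (A.1) and (A.12), the second sum converges to $-\int_0^T\chi v\,ds$. Thus
$$b^{-1/2}\mathcal D\Psi^n(Z)\to-V_1\quad\text{in }L^1. \tag{A.19}$$

#### A.3.6 Conclusion

Take any estimators $\tilde\Psi_n$, and let $\Xi_n=(\Psi^n(Z)-\tilde\Psi_n)/\sqrt b$. Their maximal risk is at least $\mathbb E\,\ell(\Xi_n)-o(1)$.

Let $\mathbf V_n$ be the Riemann-sum version of $\mathbf V=(V_1,V_2)$, computed from $Z_0,\dots,Z_n$. Then $\mathbf V_n\to\mathbf V$ in probability, and $\mathcal D\mathbf V_n=\tilde O(\sqrt b)$. Take $\varphi_2\in C_b^1$ and a smooth $\varphi_1$ whose derivative has compact support. Apply (A.17) to $\varphi_1(\Xi_n)\varphi_2(\mathbf V_n)$. Since $\mathcal D\tilde\Psi_n=0$, (A.19) gives
$$\limsup_n\Big|\mathbb E\Big[\varphi_2(\mathbf V)\big(\mathcal S_n\varphi_1(\Xi_n)-V_1\varphi_1'(\Xi_n)\big)\Big]\Big|\le C\|\varphi_1\|_\infty\|\varphi_2\|_\infty/\mathsf r.$$

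Choose the estimators and a subsequence to attain the lower limit in the theorem. Extract a limit in law of $(\Xi_n,\mathcal S_n,\mathbf V)$ in $[-\infty,\infty]\times\mathbb R^3$. Then extract a further limit $(\Xi,\mathcal S,\mathbf V)$ as $\mathsf r\to\infty$. Given $\mathbf V$, the variable $\mathcal S$ is centered Gaussian with variance $V_2$. By uniform integrability,
$$\mathbb E[\mathcal S\varphi_1(\Xi)\mid\mathbf V]=V_1\,\mathbb E[\varphi_1'(\Xi)\mid\mathbf V].$$

Let $\mathsf F(x)=\mathbb P(\Xi\le x\mid\mathbf V)$, and let $\Phi$ be the standard normal distribution function. On $\{V_1>0\}$, the last identity shows that $\mathsf F$ is absolutely continuous on $\mathbb R$, with
$$V_1\mathsf F'(x)=\mathbb E[\mathcal S\,\mathbf 1_{\{\Xi>x\}}\mid\mathbf V]\le\sqrt{V_2}\;\Phi'\big(\Phi^{-1}(\mathsf F(x))\big).$$
The inequality holds because, among events of a given probability, an upper tail of $\mathcal S$ maximizes the expectation.

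So either $\mathsf F$ is constant, or $\Phi^{-1}\circ\mathsf F$ is Lipschitz with constant $\sqrt{V_2}/V_1$. In both cases,
$$\mathbb P(|\Xi|\le x\mid\mathbf V)\le2\Phi\big(x\sqrt{V_2}/V_1\big)-1\qquad(x>0).$$
With probability at least $1-\epsilon/2$ we have $V_1=V_2=V$. Hence $\mathbb E\,\ell(\Xi)\ge\mathbb E_0\,\ell(\sqrt V\mathcal N)-\epsilon/2$. Undoing the modification of Section A.3.1 costs at most another $\epsilon/2$. ∎

### A.4 Proof of Corollary 2.1

Take $\omega=(f,0)$ and $B=\frac\alpha2(D\omega+D\omega^*)$. Then
$$\lambda=0,\qquad\Lambda\pi=(1-\alpha)\partial_cf,\qquad\Lambda^*\pi=-\alpha\,\partial_cf.$$
This gives the stated $V$, and $\Omega=0$. If $\alpha=0$, then also $B=0$ and $u_j=0$, which proves (a).

Next, $\Gamma(x,y)=(1-2\alpha)\chi P\,\partial_cf^*x$. Thus $\Gamma^2=0$, and (2.9) adds $\theta(1-2\alpha)\chi P\,\partial_cf^*$ to $\gamma$ while leaving $Q$ unchanged. This proves (b).

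For (c), $\Psi^\alpha-\Psi^{1/2}=\int_0^T\varphi(Z_s)ds$ for a known smooth function $\varphi$. By Taylor's formula and Lemma A.1 with $l=1$, the sum $\Delta_n\sum\varphi(\hat Z_j)$ estimates this integral with error $o_P(\Delta_n^{1/4})$, uniformly over the local models. Estimating $\Psi^\alpha$ is therefore equivalent to estimating $\Psi^{1/2}$. The lower bound for the latter uses $\Gamma=0$, so it remains valid when $a(\cdot)$ is known. ∎

## Appendix B. Other Technical Proofs

**Proof of Lemma A.1.** The exceptional indices contribute $\tilde o(1)$. For the others, we may take $\Upsilon_j$ to be $\mathcal F_{j-L}$-measurable. We may also replace $\xi_j$ by $\sum_r\mathsf k_j(rb)\zeta_{j-r}^\circ$.

Given $\mathcal F_{j-L}$, this sum is the terminal value of a martingale with $L$ increments of order $\tilde O(b)$. Their conditional covariances are $b^2\mathsf k_j(rb)\mathcal C_{j-L}\mathsf k_j(rb)^*+\tilde o(b^2)$. So its first two conditional moments are $0$ and $b\mu_j^{(2)}+\tilde o(b)$.

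At each step, the third moment grows by two kinds of terms. One is the third moment of the increment, which is $\tilde O(b^3)$. The other is the expected product of the running martingale with the conditional covariance. The $\mathcal F_{j-L}$-measurable part of that covariance contributes nothing, which leaves $\tilde o(b^{5/2})$. After $L$ steps, the third moment is $\tilde o(b^{3/2})$.

It remains to bound the sum of the terms centered given $\mathcal F_{j-L}$. Along each residue class modulo $L$, they are martingale differences of order $\tilde O(1)$. BDG gives the bound $\tilde O(b^2L\sqrt{n/L})=\tilde O(\sqrt b)$. ∎

**Proof of Lemma A.2.** By (A.1), BDG and Lemma A.1 with $l=1$, replacing $\zeta_j$ by $\zeta_j^\circ$ costs $\tilde o(1)$. The normalized sum becomes
$$\mathsf M_T=\int_0^T\langle\mathsf h_s,dW_s\rangle,\qquad\mathsf h_s=b^{-1/2}\Theta_s^*(\xi_{j-1}+\xi_{j-1}')\quad\text{on }(t_{j-1},t_j].$$
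On each sampling interval, replace $\int\Theta\Theta^*ds$ and $\int\Theta\,ds$ by their conditional means. The terms that mix $\xi$ and $\xi'$ are $\tilde O(Lb^{3/2})$. Lemma A.1 then gives
$$\langle\mathsf M\rangle_T=\mathcal V_n+\tilde o(1),\qquad\sup_t|\mathsf I_t|=\tilde o(1),\quad\text{where }\mathsf I_t=\int_0^t\mathsf h_s\,ds.$$
The $L^2$ bound follows from the first relation.

These are the conditions of Rootzén's (1980) criterion. We give the argument because part of the variance concentrates at the edges. Stop $\mathsf M$ when $\langle\mathsf M\rangle$ reaches a level $C$. Then $\mathcal E_t=\exp(iu\mathsf M_t+u^2\langle\mathsf M\rangle_t/2)$ is bounded. For bounded $\mathsf Y$, let $\int\langle\mathsf y_s,dW_s\rangle$ be its $L^2$ projection onto stochastic integrals. Then
$$\mathbb E[\mathsf Y(\mathcal E_T-1)]=iu\,\mathbb E\int_0^T\mathcal E_s\langle\mathsf y_s,d\mathsf I_s\rangle.$$
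For bounded elementary $\mathsf y$, this tends to zero, since $\int\mathcal E\,d\mathsf I=[\mathcal E\mathsf I]-\int\mathsf I\,d\mathcal E\to0$ boundedly in probability. The general case follows by $L^2$ approximation. Replace $\mathsf Y$ by $\mathsf Y\mathrm e^{-u^2\mathcal V/2}\mathbf 1_{\{\mathcal V<C\}}$ and let $C\to\infty$. This gives $\mathbb E[\mathsf Y\mathrm e^{iu\mathsf M_T}]\to\mathbb E[\mathsf Y\mathrm e^{-u^2\mathcal V/2}]$. ∎

**Proof of Lemma A.3.** By (2.3), $J_\pm\mathcal CJ_\pm^*=2Q=GP+PG^*$. This proves the first identity.

Put $S_1=\int\mathsf k^\psi\mathcal C(\mathsf k^e)^*$ and $S_2=\int\mathsf k^\psi\mathcal C(\mathsf k^\psi)^*$. By (2.3), $U\mathcal CJ_-^*=-KP$. Integrating the derivative of $\mathsf k^\psi\mathcal C(\mathsf k^e)^*$ gives
$$G^*S_1+S_1G^*=KP+U\mathcal CJ_-^*=0.$$
Since $G$ has positive spectrum, $S_1=0$. The same computation then gives $G^*S_2+S_2G=U\mathcal CU^*$. Hence
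$$\int\operatorname{tr}(\mathcal C\mathsf k\,\mathcal C\mathsf k^*)=\operatorname{tr}(F\mathcal CF^*P)+\operatorname{tr}\big((GP+PG^*)S_2\big)=\operatorname{tr}\big[P(F\mathcal CF^*+U\mathcal CU^*)\big].$$
As operators on $\mathbb S$,
$$F\mathcal CF^*=\pi\Lambda^*a\Lambda\pi+\Omega R\Omega^*,\qquad U\mathcal CU^*=\pi\Lambda a\Lambda^*\pi+\lambda P\Omega^*+\Omega P\lambda^*+\Omega R\Omega^*.$$
By (2.6), $P\lambda P+2P\Omega R$ is symmetric, so it is orthogonal to $\Omega$. Thus
$$\operatorname{tr}(P\lambda P\Omega^*)=-2\operatorname{tr}(P\Omega R\Omega^*)=-\sum_{p,q}(g_p+g_q)\langle s_p,\Omega s_q\rangle^2.$$
Together with (2.4) and (2.6), this proves (A.4).

For the last claim, (2.6) shows that $KG^{-1}$ is bounded. Also $\int_0^\infty|G\mathrm e^{-Gt}|dt\le C$. So $K\mathsf k^e$ is bounded in $L^1(dt)$, and Young's convolution inequality gives $\int|\mathsf k|^2\le C\int|\mathrm e^{-Gt}|^2dt\le C/\min_pg_p$. ∎

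**Proof of Lemma A.4.** We follow Gobet (2001). Let $\Sigma_\theta=\mathrm e^{\theta\Gamma}a^{1/2}$. Given $Z_{j-1}=z$, the variable $\Delta_jZ/b$ has the law of $\mathsf Z_1$, where
$$d\mathsf Z_t=b\,\beta(z+b\mathsf Z_t)dt+\Sigma_\theta(z+b\mathsf Z_t)dW_t,\qquad\mathsf Z_0=0.$$
The coefficients are smooth, bounded with all derivatives, and uniformly elliptic. The standard estimates for such equations (see Nualart, 2006, Chapter 2, and Gobet, 2001) give the following facts, uniformly in $z$, $|\theta|\le1$ and $b\in[0,1]$.

- The variable $\mathsf Z_1$ and its derivatives in $(z,\theta,b)$ are bounded in every Malliavin space $\mathbb D^{k,p}$.
- The inverse of its Malliavin matrix $\mathsf A$ is bounded in every $L^p$.
- Its density is positive and smooth in all variables.

By Malliavin integration by parts, each score of this density equals $\mathbb E[\mathsf H_b\mid\mathsf Z_1]$. Here $\mathsf H_b$ is the Skorokhod integral of $(D_t\mathsf Z_1)^*\mathsf A^{-1}\mathsf Y$, with $D_t$ the Malliavin derivative. For a parameter score, $\mathsf Y$ is the corresponding derivative of $\mathsf Z_1$. For a spatial score, $\mathsf Y$ is minus the direction of differentiation.

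The first two facts give $\|\mathsf H_b-\mathsf H_0\|_p\le C_pb$. At $b=0$ we have $\mathsf Z_1=\Sigma_\theta(z)W_1$, and $\mathsf H_0$ is the Gaussian score, a polynomial in this variable. Evaluating that polynomial at $\mathsf Z_1$ for the actual $b$ changes it by $O(b)$ in every $L^p$. This proves the approximation.

The remaining statements follow from integration by parts and differentiation under the integral sign. Both are justified by the $L^p$ bounds on the scores. ∎

**Proof of Lemma A.5.** The operator $G(z)$ is self-adjoint for $\langle\cdot,R(z)^{-1}\cdot\rangle$, with spectrum in $[1/C,C]$. Let
$$\mathsf m_j^p=\mathbb E\langle x_j,R(Z_j)^{-1}x_j\rangle^{p/2},$$
and expand around $(Z_{j-1},x_{j-1})$.

The terms $\mathcal L_j$ and $R(Z_j)^{-1}-R(Z_{j-1})^{-1}$ have conditional means $O(b^2)$. Their conditional $l$th moments are $O(b^l)$. So the terms free of $\iota_j$ contribute at most $(1-b/C)\mathsf m_{j-1}^p$ for large $n$. For $r'=r_nb^{-\epsilon}$, Hölder's inequality bounds the other terms by
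$$C\,\mathsf m_{j-1}^{p-1}\,r'b^{3/2}+C\sum_{l=2}^p\mathsf m_{j-1}^{p-l}(r'b)^l\ \le\ Cb\sum_{l=1}^p\mathsf m_{j-1}^{p-l}(r'\sqrt b)^l.$$
By Young's inequality,
$$\mathsf m_j^p\le\Big(1-\frac b{2C}\Big)\mathsf m_{j-1}^p+C'b\,(r'\sqrt b)^p.$$
Iterating gives the claim. For $A^*$, use $R$ in place of $R^{-1}$. For frozen $A$, freeze the norm at $Z_i$. ∎

## References

Aït-Sahalia, Y. and Xiu, D. (2019). Principal component analysis of high-frequency data. *J. Amer. Statist. Assoc.* 114.

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Ann. Statist.* 42.

Bobrovsky, B. Z. and Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory* 22.

Chen, D., Mykland, P. A. and Zhang, L. (2020). The five trolls under the bridge: principal component analysis with asynchronous and noisy high frequency data. *J. Amer. Statist. Assoc.* 115.

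Clément, E., Delattre, S. and Gloter, A. (2013). An infinite dimensional convolution theorem with applications to the efficient estimation of the integrated volatility. *Stochastic Process. Appl.* 123.

Figueroa-López, J. E. and Li, C. (2020). Optimal kernel estimation of spot volatility of stochastic differential equations. *Stochastic Process. Appl.* 130.

Figueroa-López, J. E., Pang, J. and Wu, B. (2024). Estimation of integrated volatility functionals with kernel spot volatility estimators. arXiv:2407.09759.

Foster, D. P. and Nelson, D. B. (1996). Continuous record asymptotics for rolling sample variance estimators. *Econometrica* 64.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7.

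Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Process. Appl.* 97.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* 41.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Nelson, D. B. (1996). Asymptotic filtering theory for multivariate ARCH models. *J. Econometrics* 71.

Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Renault, E., Sarisoy, C. and Werker, B. J. M. (2017). Efficient estimation of integrated volatility and related processes. *Econometric Theory* 33.

Rootzén, H. (1980). Limit distributions for the error in approximations of stochastic integrals. *Ann. Probab.* 8.

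Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli* 21.

Wang, C. D. and Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.* 109.
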